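\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[1]{\lVert #1\rVert_\sharp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

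\begin{document}
\title{Fluctuations of the empirical IDS: level compressibility, eigenfunction entropy and confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalized eigenvalue counting function of a random Schr\"odinger operator is an empirical version of the integrated density of states (IDS). We study its error for the Anderson model on a torus of side $L$, in any dimension $d$ and at any disorder strength. The single-site density has bounded variation, is supported on a bounded interval and is locally bounded below inside it. The uniform distribution is an example.

In the interior of the spectrum we prove that the level compressibility and the entropy dimension of the spectral measure add up to one, at each energy and on each scale, up to an explicit error. The error is small on most scales when averaged over the energy, and on every scale where the local density of states is small in probability. This yields the relation $\chi+D_1/d=1$ conjectured by Bogomolny and Giraud, at every such energy where, on all mesoscopic scales, the compressibility $\chi$ exists and the local density of states vanishes in probability. Both properties are expected at a mobility edge.

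We also prove a Dvoretzky--Kiefer--Wolfowitz inequality at the rate $L^{-d/2}$, uniformly on the energy axis. It is centred at the mean for every $d$, and at the IDS itself for $d\le3$.
\end{abstract}

\section{Introduction}

The integrated density of states $N$ of a random Hamiltonian is the limit of normalized eigenvalue counting functions on growing boxes. K\"amper, Schumacher, Schwarzenberger and Veseli\'c \cite{KSSV} treat this limit as a problem in statistics. They compare the counting function with an average of independent samples and obtain a uniform confidence band for $N$, of width of order $L^{-1/2}$ for a box of side $L$ in $d\ge3$. They identify the geometric error of this comparison as the main obstacle to a better rate. Two questions arise.
\begin{itemize}
\item \emph{Do the $L^d$ eigenvalues of one sample determine the IDS as precisely as $L^d$ independent observations would?}
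\item \emph{By what factor does the variance of the number of eigenvalues in a short interval differ from that for independent observations, and which property of the operator determines this factor?}
\end{itemize}

The factor in the second question is the \emph{level compressibility} $\chi$. It equals $1$ for Poisson statistics and $0$ for Wigner--Dyson statistics, and it is expected to lie strictly in between at the Anderson transition. Chalker, Kravtsov and Lerner \cite{CKL} argued that it is determined by the fractal structure of the eigenfunctions. Their formula turned out to be valid only for weak multifractality. On the basis of numerics and perturbation theory, Bogomolny and Giraud \cite{BG} conjectured the exact relation
\begin{equation}\label{eq:BG}
\chi+D_1/d=1
\end{equation}
for several critical ensembles and for the three-dimensional Anderson transition. Here the \emph{information dimension} $D_1$ is defined by the growth $D_1\log L$ of the mean Shannon entropy $S(\psi)=-\sum_x|\psi(x)|^2\log|\psi(x)|^2$ of the eigenfunctions. See \cite{EM} for background and \cite{DVH} for recent numerical work.

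Rigorous work has concentrated on the two extreme cases. In the localized regime, Poisson statistics and mesoscopic central limit theorems are known \cite{Minami,GK,Grinshpon}. For $d\ge3$ and disorder tending to zero as a power of $L$, Yang and Yin \cite{YY} prove delocalization and GOE statistics. On the macroscopic scale, Gaussian fluctuations are known for polynomial test functions \cite{GW} and for the planar counting function \cite{Su}. We know of no published proof of \eqref{eq:BG} for the Anderson model that allows intermediate values of $\chi$.

To illustrate our results, let $H_\omega$ be the Anderson operator on $(\ZZ/L\ZZ)^d$. Denote its eigenvalues by $E_j$, its normalized eigenfunctions by $\psi_j$, its Green function by $G$, and the number of eigenvalues in $I$ by $\cN_L(I)$. The mean entropy of the eigenfunctions within a few level spacings of $E$ is
\begin{equation}\label{eq:Sbar}
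\bar S_L(E):=\frac{\EE\sum_jk_jS(\psi_j)}{\EE\sum_jk_j},\qquad k_j:=\frac1{1+L^{2d}(E_j-E)^2}.
\end{equation}

\begin{theorem}\label{thm:BG}
Let the potential be i.i.d.\ and uniformly distributed on an interval, or more generally satisfy \ref{M1} and \ref{M2} below. Let $E$ lie in the interior of the almost sure spectrum. Suppose that there is a number $\chi$ such that, for every $\theta\in(0,1)$, with $\eta=L^{-d\theta}$ and $L\to\infty$,
\begin{enumerate}[(i)]
\item $\Var\cN_L(I)/\EE\cN_L(I)\to\chi$ for $I=(E+t\eta,E+t'\eta]$ and all fixed $t<t'$,
\item $\im G(0,0;E+i\eta)\to0$ in probability.
\end{enumerate}
Then $D_1=\lim_{L\to\infty}\bar S_L(E)/\log L$ exists, and $\chi+D_1/d=1$.
\end{theorem}

Condition (i) says that the compressibility exists. Condition (ii) says that the typical local density of states, the usual order parameter of the transition, vanishes at $E$. The theorem follows from two finite-volume inequalities which need neither condition, Theorems \ref{thm:local} and \ref{thm:sum}. The same method answers the first question for $d\le3$, see Theorem \ref{thm:DKW}.

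\subsubsection*{Organisation of the paper}
Section \ref{s:not} introduces the model. Section \ref{s:main} states and discusses the results. The proof has a geometric part in Section \ref{s:geo} and a probabilistic part in Section \ref{s:prob}, and the two are combined in Section \ref{s:proofs}. Section \ref{s:ext} comments on other settings.

\section{Notation, model assumptions, and basic properties}\label{s:not}

Let $\Lambda=(\ZZ/L\ZZ)^d$ with $L\ge3$, let $n=L^d$, and let $A$ be the adjacency matrix. We write $|x-y|$ for the graph distance and $B(y,r)$ for the closed ball. The \textbf{Anderson operator} is $H_\omega=-A+\diag(\omega)$, which differs from $-\Delta+V_\omega$ by the constant $2d$. Throughout we assume:
\begin{enumerate}[label={(M\arabic*)}]
\item\label{M1} The $\omega_x$ are i.i.d.\ with law $\mu=\rho(u)\,du$. The density $\rho$ has bounded variation on $\RR$ and vanishes outside a bounded interval $[\omega_-,\omega_+]$.
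\item\label{M2} $\rho$ is bounded away from zero on compact subsets of $(\omega_-,\omega_+)$.
\end{enumerate}
The almost sure spectrum on $\ZZ^d$ is $[E_-,E_+]$ with $E_\pm=\omega_\pm\pm2d$. On $\Lambda$ the eigenvalues are almost surely simple, since the discriminant is a nonzero polynomial in $\omega$. The \textbf{empirical IDS} is $\bar N_L(E)=\cN_L((-\infty,E])/n$. By $\EE_X$ we denote the average over the variables in $X\subset\Lambda$. For complex random variables, $\Cov(F,F')=\EE F\overline{F'}-\EE F\,\overline{\EE F'}$.

We also use complex potentials $\zeta\in\HH^\Lambda$, where $\HH$ is the closed lower half-plane. We call $v_x=-\im\zeta_x$ the \textbf{depth} at $x$. We always take $z=E+i\eta$ with $E\in[E_-,E_+]$ and $0<\eta\le1$. The matrix $G=(H_\zeta-z)^{-1}$ is symmetric. A superscript $(y)$ indicates that the site $y$ is deleted. The following facts are standard, see \cite{AW} for the first four.
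\begin{enumerate}[label={(A\arabic*)}]
\item\label{A1} \textbf{Ward identity.} If $\psi=Gf$, then $\sum_x(v_x+\eta)|\psi(x)|^2=\im\langle f,\psi\rangle$. Hence $\|1_XG1_X\|\le(\eta+\min_Xv)^{-1}$.
\item\label{A2} \textbf{Schur complement.} The self-energy $\Sigma_y=z+\sum_{x,x'\sim y}G^{(y)}(x,x')$ satisfies $\im\Sigma_y\ge\eta$ and $\eta|\Sigma_y'|\le\im\Sigma_y$, where $\Sigma_y'=\partial_z\Sigma_y$. Moreover $\det(H_\zeta-z)=(\zeta_y-\Sigma_y)\det(H_\zeta^{(y)}-z)$ and, for $o\ne y$,
\[
G(y,y)=\frac1{\zeta_y-\Sigma_y},\qquad G(y,o)=\frac{\phi_y}{\zeta_y-\Sigma_y},\qquad \Tr G=\Sigma_y'G(y,y)+\Tr G^{(y)},
\]
where $\phi_y=\sum_{x\sim y}G^{(y)}(x,o)$.
\item\label{A3} \textbf{Spectral averaging.} The integral of $\im G(y,y)$ over $\re\zeta_y\in\RR$ equals $\pi$. Hence $\EE\im G(y,y)\le\pi\|\rho\|_\infty$ and $\EE\cN_L(I)\le\|\rho\|_\infty n|I|$.
\item\label{A4} \textbf{Interlacing.} Changing one $\omega_x$ changes $\cN_L(I)$ by at most one, for any interval $I$. By the Efron--Stein inequality, $\Var\cN_L(I)\le n$.
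\item\label{A5} \textbf{Fractional moments.} We have $\EE_{\{x,x'\}}|G(x,x')|^{1/2}\le C$, where $C$ depends only on $\rho$ and not on the rest of the self-adjoint matrix \cite{AM}. By scaling, the bound is an absolute constant times $w^{-1/2}$ if the two variables are uniform on intervals of length $2w$. Near the spectral edges there is localization \cite[Section 7]{Stolz}, \cite{ASFH}: for some $\delta,c,C>0$ the Green function on $\ZZ^d$ satisfies
\[
\EE|G_\infty(x,x';z)|^{1/2}\le Ce^{-c|x-x'|}\quad\text{if }E\in[E_-,E_-+\delta]\cup[E_+-\delta,E_+].
\]
The last bound is used only in Theorem \ref{thm:DKW}.
\item\label{A6} \textbf{Hoeffding decomposition} \cite{ES}. Every $F\in L^2(\PP)$ is the orthogonal sum of $F_X=\prod_{x\in X}(1-\EE_x)\,\EE_{\Lambda\setminus X}F$ over $X\subset\Lambda$. Moreover $\sum_x\|(1-\EE_x)F\|_2^2=\sum_X|X|\,\|F_X\|_2^2$. We put $\Pi_kF=\sum_{1\le|X|\le k}F_X$.
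\end{enumerate}

\section{Main results: Variance, entropy and concentration}\label{s:main}

Let $p=\im G(0,0;z)$. Up to a factor $\pi$ this is the local density of states at resolution $\eta$. We define
\begin{equation}\label{eq:defs}
\chi_L(z):=\frac{\eta\Var\Tr G(z)}{n\,\EE p},\qquad
D_L(z):=1+\frac{\eta\,\partial_\eta\EE[p\log p]}{\EE p}.
\end{equation}
With $f(x)=(x-z)^{-1}$, the first quantity equals $\Var\sum_jf(E_j)\big/\EE\sum_j|f(E_j)|^2$. This ratio is $1$ for a Poisson process, so $\chi_L$ is the \textbf{compressibility} at energy $E$ and scale $\eta$.

The second quantity is the \textbf{entropy dimension} of the spectral measure of $\delta_0$ on that scale. Indeed, $\eta p$ is the smoothed mass of a window of width $\eta$. If it behaves like $\eta^D$ under the probability weighted by $p$, the formula gives $D$. The error is measured by
\[
\eps_L(z):=\|\eta\,\partial_z\log G(0,0;z)\|_2 .
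\]

\begin{theorem}[Relation at each energy and scale]\label{thm:local}
Assume \ref{M1} and \ref{M2}, and let $J\subset(E_-,E_+)$ be a compact interval. There are $C$ and $L_0$, depending only on $d$, $\rho$ and $J$, such that for $L\ge L_0$, $E\in J$ and $0<\eta\le1$
\begin{equation}\label{eq:local}
|\chi_L(z)+D_L(z)-1|\le C\eps_L(z)^{1/3},\qquad \chi_L(z)\le1+C\eps_L(z)^{1/3}.
\end{equation}
Also $\Var\cN_L(I)\le Cn|I|$ for all intervals $I\subset J$. The error satisfies $\eps_L\le1$ and:
\begin{enumerate}[(a)]
\item $\eps_L(z)\to0$ along every sequence of pairs $(L,z)$ as above along which $p\to0$ in probability;
\item $\displaystyle\int_J\int_0^1\eps_L(E+i\eta)^2\,\frac{d\eta}\eta\,dE\le C$.
\end{enumerate}
\end{theorem}

There is no lower bound on $\eta$, so (a) includes the scale of the level spacing. Integration over the scales connects the compressibility with the eigenfunctions.

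\begin{theorem}[Sum rule]\label{thm:sum}
In the setting of Theorem \ref{thm:local}, for every $E\in J$,
\begin{equation}\label{eq:sum}
\left|\bar S_L(E)-\int_{1/n}^1\bigl(1-\chi_L(E+i\eta)\bigr)\frac{d\eta}\eta\right|\le C+C\int_{1/n}^1\eps_L(E+i\eta)^{1/3}\frac{d\eta}\eta .
\end{equation}
The integral of the right side over $E\in J$ is at most $C(\log n)^{5/6}$.
\end{theorem}

\begin{remark}
The entropy ranges over $[0,\log n]$. Thus \eqref{eq:BG} holds asymptotically in $L^1(J)$, without the hypotheses (i) and (ii), if $\chi$ is read as a logarithmic average over scales. For example, $\bar S_L/\log n\to1$ in $L^1(J)$ if and only if this average tends to $0$ in $L^1(J)$. In this sense delocalization and spectral rigidity are equivalent.
\end{remark}

\begin{theorem}[Uniform confidence band]\label{thm:DKW}
Assume \ref{M1} and \ref{M2}. There is $C=C(d,\rho)$ such that for all $L\ge3$ and $t>0$
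\begin{equation}\label{eq:DKW}
\PP\Bigl(\|\bar N_L-\EE\bar N_L\|_\infty>(C+t)L^{-d/2}\Bigr)\le e^{-2t^2},\qquad \|\EE\bar N_L-N\|_\infty\le CL^{-5/3}.
\end{equation}
In particular, for $d\le3$ we have $\PP\bigl(\|\bar N_L-N\|_\infty>(2C+t)L^{-d/2}\bigr)\le e^{-2t^2}$.
\end{theorem}

\subsection{Discussion of scope and limitations}
Theorems \ref{thm:local}, \ref{thm:sum} and \ref{thm:DKW} make no assumption on the disorder strength or on the spectral type. In $d=3$ the confidence band has width $L^{-3/2}$. The width in \cite{KSSV} is $L^{-1/2}$, and interlacing across the boundary of the box costs $L^{-1}$.

On the other hand, \cite{KSSV} allows arbitrary bounded single-site laws and finite-range correlations, and gives explicit constants. We do neither. For $d\ge4$ our bound on the bias exceeds the fluctuations.

We do not prove that a mobility edge exists, nor that (i) and (ii) of Theorem \ref{thm:BG} hold there. In \cite{BG} the compressibility is read off from windows containing a large fixed number of levels, whereas (i) concerns all power scales. If the compressibility depends on the scale, \eqref{eq:sum} shows that its logarithmic average replaces it in \eqref{eq:BG}.

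\subsection{Strategy of the proofs}
For balls $B_y$ of a fixed radius we write
\begin{equation}\label{eq:split}
\Tr G=\sum_y(1-\EE_{B_y})G(y,y)+\cR,\qquad \cR:=\sum_y\EE_{B_y}G(y,y).
\end{equation}
Such a site-by-site treatment underlies the proof of Minami's estimate in \cite{CGK}. The covariance of the first sum with $\Tr G$ is a local quantity, and it turns out to be the derivative of the entropy.

The main work is to show $\Var\cR\le Cn/\eta$, which gains a full factor $\eta$ over the bounded-differences estimate $\Var\Tr G\le Cn/\eta^2$. As in the theory of superconcentration \cite{Chatterjee}, it suffices to show that the gradient of $\cR$ is destroyed by resampling a fraction $s\gg\eta$ of the potential. This is Proposition \ref{prop:key}.

For Cauchy variables, averaging amounts to adding an absorbing potential \cite{Lloyd}. A compactly supported law has no such property. We therefore perturb it very slightly, so that it contains the square of a band-limited function. Averaging then absorbs a wave that stays long enough at one site. Localized states of Wigner--von Neumann type make such stays sufficiently likely.

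\section{Geometric estimates}\label{s:geo}

From now on $L$ is so large that all balls used below look like those in $\ZZ^d$. Constants may depend on $d$, $\rho$ and the radii of these balls, but not on $L$ or $z$. We put $\langle\zeta\rangle=1+\max_x|\zeta_x|$.

Let $B=B(y,r)$ with $r\ge2$, and $B^\circ=B(y,r-1)$. For $\zeta\in\HH^B$ let $M_\zeta$ be the restriction of $H_\zeta-z$ to $B$. Let $v_*(\zeta)$ be the minimum of $1$ and the \emph{second} smallest depth in $B\setminus\{y\}$.

\begin{lemma}[Unique continuation]\label{lem:UC}
For $\psi\in\CC^B$,
\[
\|\psi\|^2\le C\langle\zeta\rangle^4\Bigl(\|1_{B^\circ}M_\zeta\psi\|^2+v_*^{-1}\sum_{x\in B}v_x|\psi(x)|^2\Bigr).
\]
Moreover $\|1_BG1_B\|\le C\langle\zeta\rangle^4/v_*$, for any potential with values in $\HH$ outside $B$.
\end{lemma}
\begin{proof}
Let $x_0$ have the smallest depth in $B\setminus\{y\}$. The last sum controls $\psi$ off $\{y,x_0\}$. Choose a neighbour of $y$ at distance at least $2$ from $x_0$. The entry of $M_\zeta\psi$ there determines $\psi(y)$ from controlled values. Then the entry at a neighbour of $x_0$ in $B^\circ$ determines $\psi(x_0)$. Each step costs a factor $C\langle\zeta\rangle$. For the second claim apply this to $\psi=1_BGf$ with $f$ supported in $B$, and use \ref{A1}.
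\end{proof}

\begin{lemma}[Traps]\label{lem:trap}
For $E_0\in(E_-,E_+)$ there are $r_0\in(0,\frac12)$, $\kappa>0$ and a compact interval $I_0\subset(\omega_-,\omega_+)$ with the following property. For $|E-E_0|\le r_0$ there are $t,\varphi\colon\ZZ^d\to\RR$ with
\[
[t_x-r_0,t_x+r_0]\subset I_0,\qquad(-A+t)\varphi=E\varphi,\qquad\varphi(0)=1,\qquad|\varphi(x)|\le e^{-\kappa|x|}.
\]
\end{lemma}
\begin{proof}
Choose $k$ such that $E_0+2d\cos k\in(\omega_-,\omega_+)$ and $k/2\pi$ is rational with odd denominator. Then $|\cos kj|$ is bounded away from zero for $j\in\ZZ$. Put $\varphi(x)=e^{-\kappa|x|}\prod_j\cos(kx_j)$ and $t=E+A\varphi/\varphi$. Then $t_x=E+2d\cos k+O(\kappa)$ uniformly in $x$. Take $\kappa$ and $r_0$ small.
\end{proof}

Translate $t$ and $\varphi$ to a centre $y$. Put $T=B(y,R)$ and $w=e^{-\kappa R}$. Suppose that $\eta\le w$, $\zeta_y=t_y$ and $|\zeta_x-t_x|\le2w$ on $T$. Let $\tilde\varphi=1_{B(y,R-1)}\varphi$. Then $e=(H_\zeta-z)\tilde\varphi$ is supported in $T$ and $|e(x)|\le C_0w$, with $C_0\ge1$ independent of $R$. Block multiplication gives $t_y-\Sigma_y=\tilde\varphi^{\mathsf T}e-e^{\mathsf T}G^{(y)}e$. Hence
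\begin{equation}\label{eq:trap}
|\Sigma_y-t_y|\le C_0|T|w+C_0^2w^2\sum_{x,x'\in T\setminus\{y\}}|G^{(y)}(x,x')|.
\end{equation}
By \ref{A1} it follows that, for every potential outside $T$,
\begin{equation}\label{eq:trap2}
|\Sigma_y-t_y|\le\epsilon:=2C_0^2|T|^2w\quad\text{if }\zeta_x\in\{t_x-iw,\,t_x-2iw\}\text{ on }T\setminus\{y\}.
\end{equation}
Note that $\epsilon\to0$ as $R\to\infty$.

The next lemma recovers a wave in a ball from its values at the centre. Let $B=B(y,r)$ as above, and $o\notin B$. Let $\cA$ be the algebra of bounded continuous functions on $\HH^{\Lambda\setminus B}$ that are holomorphic in the interior. For $\zeta\in\HH^B$ we regard $\psi_\zeta(x)=G(x,o)$ as an element of $\cA$.

\begin{lemma}[Observability]\label{lem:obs}
Let $\|\cdot\|$ be a seminorm on $\cA$ with $\|cf\|\le\sup|c|\,\|f\|$ for all $c,f\in\cA$. Let $\varpi$ be a product of compactly supported probability measures on $\HH$, indexed by $B$, none of which is a point mass. If $\zeta=-i$ on $B^\circ$ and the depths on $B\setminus B^\circ$ are positive, then
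\[
\max_{x\in B^\circ}\|\psi_\zeta(x)\|\le C\,V\prod_{x'\in B\setminus B^\circ}v_{x'}^{-1},\qquad V^2:=\int\|\psi_\xi(y)\|^2\,\varpi(d\xi).
\]
The constant depends on an upper bound for $\langle\zeta\rangle$ and for the supports of the factors of $\varpi$, and on a lower bound for their variances. It does not depend on the seminorm.
\end{lemma}
\begin{proof}
Let $\Delta(\xi)$ be $\det(H_\xi-z)$ divided by its value for $\xi=-i$ on $B$. Changing one site at a time and using \ref{A2}, we get for bounded $\xi\in\HH^B$
\begin{equation}\label{eq:det}
c\prod_{x\in B}|\im\xi_x|\le|\Delta(\xi)|\le C .
\end{equation}
By Cramer's rule $P_x(\xi)=\Delta(\xi)\psi_\xi(x)$ is affine in each variable, with coefficients in $\cA$. The coefficients of $P_y$ are integrals of $P_y$ against bounded scalar functions with respect to $\varpi$. So their seminorms are at most $CV$. By \eqref{eq:det}, $\|\psi_\xi(y)\|\le CV$ for all bounded $\xi$ with depths at least $1$.

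The row vectors $(-A_{B^\circ}+\xi)^{-1}(y,\cdot)$, with $\xi$ of depth at least $2$, span $\CC^{B^\circ}$. Indeed, suppose they all annihilate a vector $c\neq0$. Take $x$ with $c_x\ne0$ closest to $y$, and let $\xi\to-i\infty$ off a geodesic from $y$ to $x$. In the limit, $c_x$ times the end-to-end Green function of a path vanishes. This is impossible. Fix $\xi^1,\xi^2,\dots$ whose rows form a basis.

Now give each site of $B\setminus B^\circ$ one of the values $-i\ell$, $-2i\ell$, with $\ell\ge1$. Eliminating the complement of $B^\circ$ gives
\[
\psi_\xi|_{B^\circ}=(-A_{B^\circ}+\xi-z+\Gamma)^{-1}f .
\]
Here $\Gamma$ and $f$ have entries in $\cA$ and do not depend on $\xi|_{B^\circ}$. Also $\im\Gamma\le0$ and $\|\Gamma\|\le4d^2/\ell$. For a large fixed $\ell$, the matrix with rows $(-A_{B^\circ}+\xi^k+\Gamma)^{-1}(y,\cdot)$ has a uniformly bounded inverse. Choosing $\xi|_{B^\circ}=z+\xi^k$ therefore shows that the entries of $f$ have seminorm at most $CV$.

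The same bound follows for $\psi_\xi(x)$ and $P_x(\xi)$, $x\in B^\circ$, with $\xi|_{B^\circ}=-i$. Affine interpolation in each variable of $B\setminus B^\circ$ gives $\|P_x(\zeta)\|\le CV$. Divide by $\Delta(\zeta)$ and use \eqref{eq:det}.
\end{proof}

\section{Probabilistic estimates}\label{s:prob}

\begin{lemma}\label{lem:apriori}
For $u\in[\omega_-,\omega_+]$ we have $\EE|u-\Sigma_0|^{\pm1/2}\le C$. Also $\|\EE_0G(0,0)\|_2\le C$. Finally $\EE p\ge c>0$ for $E\in J$.
\end{lemma}
\begin{proof}
The function $f=(\Sigma_0-u)^{\pm1/2}$ satisfies $|f|\le\sqrt2\re(e^{\mp i\pi/4}f)$. On $B(0,2)\setminus\{0\}$ we bound $\mu$ by a multiple of the Cauchy law. The Cauchy average of $f$ is its value at the potential $-i$. At that potential $c\le|u-\Sigma_0|\le C$, by Lemma \ref{lem:UC} and \ref{A1}. This proves the first claim. The second follows from $\EE_0G(0,0)=-\int\log(u-\Sigma_0)\,d\rho(u)$.

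By compactness it suffices to prove the third claim for $|E-E_0|\le r_0$. Let $\eta\le w$, and take $\omega_x$ uniform on $[t_x-w,t_x+w]$ for $x\in T\setminus\{0\}$. By \eqref{eq:trap} and \ref{A5}, $\EE|\Sigma_0-t_0|^{1/2}\le C|T|^2w^{1/2}$ with $C$ independent of $R$. For a large fixed $R$ we thus have $|\Sigma_0-t_0|\le r_0/2$ with probability at least $\frac12$. On this event $\EE_0p\ge c$. By \ref{M2}, $\mu$ dominates a multiple of each of these uniform laws. Harnack's inequality extends the bound to $w\le\eta\le1$.
\end{proof}

\subsection{Complex perturbations of the law}

Let $h$ have bounded variation, with $\|h\|_W:=\int(1+|u|)^8(|h|\,du+|dh|)<\infty$. If $f$ is holomorphic and $f,f'$ are bounded on $\HH$, then
\begin{equation}\label{eq:rep}
\int fh\,du=\int f(u-i)h(u)\,du-i\int_0^1\!\!\int f(u-iv)\,dh(u)\,dv=:\int f\,d\tilde h .
\end{equation}
To see this, write $f(u)-f(u-i)=i\int_0^1f'(u-iv)\,dv$ and integrate by parts. The depth marginal of $(1+|u|)^8|\tilde h|$ is at most $\|h\|_W(\delta_1+1_{[0,1]}dv)$.

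For a complex measure $\sigma$ on $\HH^B$ we put
\[
\sn\sigma:=\int\langle\zeta\rangle^8\,v_*(\zeta)^{-1}\,d|\sigma| .
\]
Under a product of the measures $\delta_1+1_{[0,1]}dv$, the set $\{v_*<v\}$ has measure $O(v^2)$. So $v_*^{-4/3}$ is integrable, and
\begin{equation}\label{eq:prod}
\sn{\textstyle\bigotimes_{x\in B}\tilde h_x}\le C\prod_{x\in B}\|h_x\|_W .
\end{equation}

In the next lemma and in Proposition \ref{prop:key}, $(B_y)_{y\in Y}$ are disjoint balls of equal radius, called \textbf{blocks}, and $o$ is a site outside all of them. We fix $\omega_x\in[\omega_-,\omega_+]$ for $x\neq o$, and $\omega_o\in\HH$.

\begin{lemma}\label{lem:pos}
There is $c_1>0$ such that the following holds. If the complex measures $\sigma_y$ on $\HH^{B_y}$ have total mass zero and $\sn{\sigma_y}\le c_1\eta$, then
\[
\im\int G(o,o)\ d\bigotimes_{y\in Y}\bigl(\delta_{\omega|_{B_y}}+\sigma_y\bigr)\ge0 .
\]
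\end{lemma}
\begin{proof}
By approximation we may assume that the $\sigma_y$ are finitely supported. For a block $B$ and $\zeta\in\HH^B$ put
\[
Z_\zeta=\diag(\zeta-\omega)-iM_\zeta^*1_{B^\circ}M_\zeta .
\]
Adding $Z_\zeta$ to $H_\omega$ has the same effect on $G\delta_o$ as replacing $\omega|_B$ by $\zeta$. The reason is that the solution for the replaced potential is annihilated by $1_{B^\circ}M_\zeta$. We have $\|Z_\zeta\|\le C\langle\zeta\rangle^2$. By Lemma \ref{lem:UC}, $\im Z_\zeta\le-\gamma_\zeta$ with $\gamma_\zeta=cv_*\langle\zeta\rangle^{-4}$. For small $c_1$ it follows that $\int(1+\|Z\|^2/\gamma)\,d|\sigma_y|\le\eta/4$.

Adjoin a point $\star$ to the support of $\sigma_y$, and put $Z_\star=0$. On functions on the resulting finite set define a Hilbert norm by
\[
\|f\|^2=|\mathsf Ef|^2+\int|f-f(\star)|^2\,d|\sigma_y|,\qquad \mathsf Ef=f(\star)+\int f\,d\sigma_y .
\]
Since $\sigma_y$ has mass zero, $\|1\|=1$, $\langle1,f\rangle=\mathsf Ef$ and $|f(\star)|\le2\|f\|$. For $\CC^B$-valued $f$,
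\begin{align*}
\im\langle f,Zf\rangle&\le\int\Bigl(-\gamma|f|^2+\bigl(|\mathsf Ef|+|f(\star)|\bigr)\|Z\|\,|f|\Bigr)d|\sigma_y|\\
&\le\tfrac94\|f\|^2\int\frac{\|Z\|^2}\gamma\,d|\sigma_y|\le\tfrac9{16}\eta\|f\|^2 .
\end{align*}
Consider $\mathsf M=H_\omega-z+\sum_yZ^{y}$ on the tensor product of $\CC^\Lambda$ with these Hilbert spaces, where $Z^y$ belongs to the block $B_y$. The blocks are disjoint, so $\im\mathsf M<0$ and hence $\im\mathsf M^{-1}>0$. The inverse acts pointwise in the parameters. Therefore the integral in the lemma equals $\langle\delta_o\otimes1,\mathsf M^{-1}\delta_o\otimes1\rangle$.
\end{proof}

\subsection{Sparse resampling acts as absorption}

Fix $E_0\in(E_-,E_+)$ and the data of Lemma \ref{lem:trap}. Put $\beta=2/r_0$, and fix $R\ge2$ so large that $\beta\epsilon\le1/400$ in \eqref{eq:trap2}. From now on $B_y=B(y,R+96)$ and $T_y=B(y,R)$. The operator
\[
\TT_s=\prod_{y\in Y}\bigl(1-s+s\,\EE_{B_y}\bigr)
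\]
averages over a resampling of each block with probability $s$.

\begin{prop}\label{prop:key}
For $|E-E_0|\le r_0$ and $0<s\le1$, uniformly in $Y$, $o$ and $\omega$,
\[
\Bigl|\TT_s\sum_{y\in Y}\EE_{B_y}G(o,y)^2\Bigr|\le C\,b_s\ \TT_s\im G(o,o),\qquad b_s:=\eta^{-1}\min\{1,\eta/s\}^{3/4}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: The bound $\eta^{-1}$.} Let $\pi_y=(1-s)\delta_{\omega|_{B_y}}+s\mu^{B_y}$. For measures $\sigma,\tau$ of mass zero on one block, translated to all blocks, put
\[
W(\sigma)=\int G(o,o)\,d\bigotimes_y(\pi_y+\sigma),\qquad W'(\sigma;\tau)=\partial_\theta W(\sigma+\theta\tau)\big|_{\theta=0}.
\]
Let $\cI=\im W(0)=\TT_s\im G(o,o)$. Each $\pi_y$ is a mixture of point masses, so Lemma \ref{lem:pos} gives $\im W(\sigma)\ge0$ for $\sn\sigma\le c_1\eta$. The Borel--Carath\'eodory inequality and Cauchy's estimates yield, for $\sn\sigma\le c_1\eta/4$,
\begin{equation}\label{eq:BC}
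\begin{gathered}
\im W(\sigma)\le3\cI,\qquad|W'(0;\tau)|\le C\eta^{-1}\sn\tau\,\cI,\\
|W'(\sigma;\tau)-W'(0;\tau)|\le C\eta^{-2}\sn\sigma\sn\tau\,\cI .
\end{gathered}
\end{equation}
From now on $\tau$ is the product of $-d\rho$ at the centre and $\tilde\rho$ at the other sites. Then $\sn\tau\le C$ and
\begin{equation}\label{eq:tau}
\int G(o,o)\,d\tau=\EE_{B_y}\partial_{\omega_y}G(o,o)=-\EE_{B_y}G(o,y)^2 .
\end{equation}
So we have to show $|W'(0;\tau)|\le Cb_s\cI$. By \eqref{eq:BC} we may assume $\eta\le w$ and $\lambda:=s/\eta\ge1$.

\emph{Step 2: A band-limited component.} Let $m=\lceil2\log_2\lambda\rceil+m_0$ with a constant $m_0\ge10$, and let $K=\beta m$. Put
\[
g(u)=c_m\Bigl(\frac{\sin\beta u}{\beta u}\Bigr)^m,\qquad\int g^2=1,\qquad g_x(u)=g(u-t_x).
\]
Then $c_m^2\asymp\sqrt m$, and the Fourier transform of $g$ is supported in $[-K,K]$. Let $\nu$ be the product law on a block with densities $g_x^2$ on $T_y$ and $\rho$ elsewhere. Let $\nu'$ be $\nu$ conditioned on $|\omega_x-t_x|\le r_0$ for all $x\in T_y$. By \ref{M2}, $s\mu^{B_y}\ge q\nu'$ with $q=csm^{-|T|/2}$.

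Both $g^2$ and its derivative are bounded by $Cm^{3/2}\min\{1,|\beta u|^{-2m}\}$, and $\beta r_0=2$. So the conditioning changes each density by at most $Cm^{C}4^{-m}$ in $\|\cdot\|_W$. Let $\sigma$ represent $q(\nu-\nu')$ through \eqref{eq:rep}. Telescoping and \eqref{eq:prod} give $\sn\sigma\le Cs2^{-m}$. For a large fixed $m_0$ we obtain
\begin{equation}\label{eq:par}
\sn\sigma\le\frac{c_1\eta}{4\lambda},\qquad q^{-1}\le Cs^{-1}\lambda^{1/16},\qquad e^{6K\epsilon}\le C\lambda^{1/16}.
\end{equation}
The measure $\pi_y+q(\nu-\nu')$ is a probability measure that dominates $q\nu$. We sample from it as follows. Each $y$ belongs to a random set $Y'$ with probability $q$, independently. The blocks in $Y'$ have law $\nu$, and the others have the complementary law. In Steps 3--5 we condition on $Y'$ and on the potential in the other blocks.

\emph{Step 3: A Ward identity.} Let $\mathbf g$ be the product of the $g_x$ over all $x\in T_y$, $y\in Y'$. We take the Fourier transform in the centre variables $\omega_y$, $y\in Y'$, with kernel $(2\pi)^{-1/2}e^{i\ell_y\omega_y}$. Let $P$ be the projection onto frequencies $\ell\in[-K,K]^{Y'}$. For bounded functions $f$ that are holomorphic in the lower half-plane in each centre variable, put
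\[
\|f\|_*=\|P(f\mathbf g)\|_{L^2}.
\]
The measure is Lebesgue measure for the sites of $T_y$, and $\mu$ for those of $B_y\setminus T_y$. Variables on which $f$ does not depend may be omitted from this definition. For such functions,
\begin{equation}\label{eq:module}
\Bigl|\int f_1f_2\,d\nu^{Y'}\Bigr|\le\|f_1\|_*\|f_2\|_*,\qquad\|f_1f_2\|_*\le\sup|f_1|\,\|f_2\|_* .
\end{equation}
Indeed, by the Paley--Wiener theorem $f\mathbf g$ has spectrum in $[-K,\infty)^{Y'}$. The integral pairs $\ell$ with $-\ell$, so only $[-K,K]^{Y'}$ contributes. For the second bound, $(1-P)(f_2\mathbf g)$ is a sum of functions with spectrum in one of the sets $\{\ell_y\ge K\}$, and multiplication by $f_1$ preserves these sets. This is the familiar compression to a model space \cite{Sarason}.

Let $\psi=G\delta_o$, and let $\Psi$ be the Fourier transform of $\psi\mathbf g$. In the equation $(H_\omega-z)\psi\mathbf g=\delta_o\mathbf g$, the multiplication by $\omega_y$ at the site $y$ becomes $-i\partial_{\ell_y}$. The component $\Psi(y)$ is of class $H^1$ in $\ell_y$ and vanishes at $\ell_y=-K$. Take the inner product of the equation with $\Psi$ over $[-K,K]^{Y'}$, and then imaginary parts. All other terms of $H_\omega-z$ have nonpositive imaginary part, so
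\[
\frac12\sum_{y\in Y'}\bigl\|\Psi(y)|_{\ell_y=K}\bigr\|^2\le\im\int G(o,o)\,d\nu^{Y'} .
\]
By \ref{A2}, $\psi(y)=\phi_y/(\omega_y-\Sigma_y)$. Closing the contour in the upper half-plane gives
\[
\int\psi(y)g_y(\omega_y)e^{iK\omega_y}\,d\omega_y=2\pi i\,u_y,\qquad u_y:=\phi_y\,g_y(\Sigma_y)e^{iK\Sigma_y}.
\]
The function $u_y$ is bounded and holomorphic in the other variables. We conclude that
\begin{equation}\label{eq:Ward}
\pi\sum_{y\in Y'}\|u_y\|_*^2\le\im\int G(o,o)\,d\nu^{Y'} .
\end{equation}

\emph{Step 4: Using the trap.} Fix $y\in Y'$. When some variables are fixed, $\|\cdot\|_*$ refers to the remaining ones. Fix real values $\omega'$ on $B_y\setminus T_y$, and a potential $\xi$ on $T_y\setminus\{y\}$ as in \eqref{eq:trap2}.

A Hilbert space valued $F\in L^2(\RR)$ with spectrum in $[-K,\infty)$ satisfies $\|F(u-iv)\|\le(4\pi v)^{-1/2}e^{Kv}\|F\|_{L^2}$. Apply this in each variable of $T_y\setminus\{y\}$. The depths of $\xi$ sum to at most $\epsilon$, and $|g_x(\xi_x)|\ge c_m\ge c$. Hence $\|u_y(\xi,\omega')\|_*\le Ce^{K\epsilon}\|u_y(\omega')\|_*$.

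We have $|\sin a/a|\ge e^{-|a|}$ for complex $|a|\le1$. So \eqref{eq:trap2} gives $|g_y(\Sigma_y)e^{iK\Sigma_y}|\ge ce^{-2K\epsilon}$ for all values of the variables outside $T_y$. By \eqref{eq:module} we may divide by this function. For $\xi_y\in\{-i,-2i\}$ we obtain
\begin{equation}\label{eq:centre}
\|\psi_{\xi,\omega'}(y)\|_*\le Ce^{3K\epsilon}\|u_y(\omega')\|_* .
\end{equation}

\emph{Step 5: From the centre to the block.} For $1\le j\le96$, call the sphere of radius $R+j$ about $y$ \emph{good} if the product of its depths is at least $\lambda^{-1/16}$. Let $\tau_j$ be the restriction of $\tau$ to the set where the first good sphere is the $j$-th. Let $\tau_\infty$ be the restriction to the set where none is good. Each piece has mass zero in the centre variable.

The function $v^{-1/2}$ is integrable at $0$. By Markov's inequality each sphere that is not good contributes a factor $C\lambda^{-1/32}$, so $|\tau_\infty|$ has mass at most $C\lambda^{-3}$. H\"older's inequality with $v_*^{-4/3}$ gives
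\begin{equation}\label{eq:bad}
\sn{\tau_\infty}\le C\lambda^{-3/4}.
\end{equation}

Now fix $j\le96$, and put $B=B(y,R+j)$. Under $\tau_j$ the variables in $B_y\setminus B$ are unrestricted. By \eqref{eq:rep} we may give them real values $\omega''$ with law $\mu$. For $\zeta\in\HH^B$ in the support of $\tau_j$, let $\zeta^0$ equal $-i$ on $B^\circ$ and $\zeta$ on the good sphere. Let $\psi^0$ be the restriction of $G_{\zeta^0}\delta_o$ to $B^\circ$.

Apply Lemma \ref{lem:obs} with $\|\cdot\|_*$ in the variables of the other blocks. For $\varpi$ take the two-point laws of Step 4 on $T_y$, and $\mu$ on $B\setminus T_y$. By \eqref{eq:centre},
\[
\max_{x\in B^\circ}\|\psi^0(x)\|_*\le C\lambda^{1/16}e^{3K\epsilon}\|u_y(\omega'')\|_* .
\]
With $Q=\diag(\zeta-\zeta^0)$, the resolvent identity reads
\[
G_\zeta(o,o)-G_{\zeta^0}(o,o)=-(\psi^0)^{\mathsf T}(Q-QG_\zeta Q)\psi^0 .
\]
The term $G_{\zeta^0}(o,o)$ does not depend on $\zeta_y$, so it integrates to zero. By Lemma \ref{lem:UC} for $B^\circ$, the middle matrix is bounded by $C/v_*(\zeta|_{B^\circ})$, uniformly in the other variables. This bound is $|\tau|$-integrable. Using \eqref{eq:module}, integrating over $\zeta$ and $\omega''$, and inserting \eqref{eq:par}, we get
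\begin{equation}\label{eq:Fy}
|F_{y,j}|\le C\lambda^{3/16}\|u_y\|_*^2,\qquad F_{y,j}:=\iint G(o,o)\,d\tau_j\,d\nu^{Y'\setminus\{y\}} .
\end{equation}

\emph{Step 6: Conclusion.} Let $\mathbf E$ be the expectation over the conditioning. The variable $F_{y,j}$ is defined for every $y\in Y$, and it is independent of the event $y\in Y'$. Therefore
\[
W'(\sigma;\tau_j)=\sum_{y\in Y}\mathbf EF_{y,j}=q^{-1}\,\mathbf E\sum_{y\in Y'}F_{y,j}.
\]
By \eqref{eq:Fy}, \eqref{eq:Ward}, \eqref{eq:BC} and \eqref{eq:par}, its modulus is at most $Cs^{-1}\lambda^{1/4}\cI=C\eta^{-1}\lambda^{-3/4}\cI$. Replacing $\sigma$ by $0$ costs $C\eta^{-1}\lambda^{-1}\cI$. Finally $|W'(0;\tau_\infty)|\le C\eta^{-1}\lambda^{-3/4}\cI$ by \eqref{eq:bad}.
\end{proof}

\subsection{Concentration inequalities}

\begin{cor}\label{cor:R}
Let $|E-E_0|\le r_0$, and let $\cR$ be as in \eqref{eq:split}. Then for all $k>0$
\begin{align}
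\|\Pi_k\cR\|_2^2&\le Cn\eta^{-1}\min\{1,k\eta\}^{1/2},\label{eq:R2}\\
\|\cR-\EE\cR\|_4&\le C\log(2/\eta)\bigl(n^{1/2}\eta^{-1/2}+n^{1/4}\eta^{-3/4}\bigr),\label{eq:R4}\\
|\partial_z\EE G(0,0)|&\le C\eta^{-1/4}.\label{eq:dos}
\end{align}
\end{cor}
\begin{proof}
Split $\Lambda$ into a bounded number of classes such that the blocks centred in one class are disjoint. It suffices to treat the part $\cR_1$ of $\cR$ that comes from one class.

Fix a site $o$, and let $Y$ consist of the centres in the class with $o\notin B_y$. A term with $o\in B_y$ does not depend on $\omega_o$. Regard $\Phi=\TT_s\cR_1$ as a function of $\omega_o\in\HH$. Since $\partial_{\omega_o}G(y,y)=-G(o,y)^2$, Proposition \ref{prop:key} gives $|\Phi'(u-iv)|\le Cb_sh(u,v)$ with $h=\TT_s\im G(o,o)$.

By \ref{A1} and \ref{A3}, $h\le(v+\eta)^{-1}$ and $\int h\,du=\pi$. Hence $\|h(\cdot,v)\|_{L^2(\RR)}\le(\pi/v)^{1/2}$. Integrate $\Phi'$ from $u$ to $u-i$ and on to $-i$. For all values of the other variables we get
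\begin{equation}\label{eq:Phi}
\EE_o|\Phi-\EE_o\Phi|^2\le Cb_s^2,\qquad\sup_{u,u'\in[\omega_-,\omega_+]}|\Phi(u)-\Phi(u')|\le Cb_s\log(2/\eta).
\end{equation}

The operator $\TT_s$ multiplies the Hoeffding component with index $X$ by a factor of at least $(1-s)^{|X|}$. For $k\ge1$ take $s=1/2k$, and sum the first bound over $o$. This gives
\[
\sum_{|X|\le k}|X|\,\|(\cR_1)_X\|_2^2\le Cn\eta^{-2}\min\{1,k\eta\}^{3/2}.
\]
Summation over dyadic ranges of $|X|$ yields \eqref{eq:R2}.

For \eqref{eq:R4}, consider the stationary process $(\omega^t)$ that resamples each block of the class, and each remaining site, at rate one. Let $P_t$ be its semigroup. As $t$ decreases from $\infty$ to $0$, $(P_t\cR_1)(\omega^{-t})$ is a martingale from $\EE\cR_1$ to $\cR_1(\omega^0)$. Its quadratic variation is the sum of its squared jumps. These occur at Poisson times of rate at most $n$. By \eqref{eq:Phi} they have size at most $a(t)=Ce^{-t}b_{1-e^{-t}}\log(2/\eta)$. The Burkholder--Davis--Gundy inequality bounds the fourth moment by $C(n\int a^2)^2+Cn\int a^4$. This gives \eqref{eq:R4}.

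Finally $\partial_z\EE G(o,o)=\sum_y\EE G(o,y)^2$. The terms with $o\notin B_y$ are bounded by Proposition \ref{prop:key} with $s=1$ and by \ref{A3}. Each of the others is bounded by a constant, by \eqref{eq:tau} and Lemma \ref{lem:UC}.
\end{proof}

\section{Proofs of the main results}\label{s:proofs}

By compactness it suffices to prove the estimates on $J$ in one of the intervals $|E-E_0|\le r_0$. For an interval $I$, let $\gamma_I$ be the path that rises vertically from its left endpoint to the height $|I|$, runs horizontally, and descends to its right endpoint. Almost surely
\begin{equation}\label{eq:contour}
1_I(H_\omega)(y,y)=\frac1\pi\im\int_{\gamma_I}G(y,y;z)\,dz .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Write $\Theta=\Tr G$, $G_0=G(0,0)$, $\bar G=\EE_0G_0$ and $\Sigma=\Sigma_0=a+ib$. Put $U=\im\bar G=\EE_0p$ and $h=\eta\,\partial_\eta\log b$. By \ref{A2} we have $|h|\le1$ and $\eps=\eps_L(z)=\|\eta\Sigma'G_0\|_2\le1$. Also $\|(1-\EE_x)\Theta\|_2\le\eps/\eta$ for every $x$.

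\emph{The variance.} By translation invariance,
\[
\Var\Theta=n\Cov(G_0-\bar G,\Theta)+n\Cov(\bar G-\EE_{B_0}\bar G,\Theta)+\Cov(\cR,\Theta).
\]
By \ref{A2} the first covariance equals $\EE\bigl[\overline{\Sigma'}(\EE_0|G_0|^2-|\bar G|^2)\bigr]$. Here $\EE_0|G_0|^2=U/b$ and $\re\Sigma'=\partial_\eta b$. Moreover $\eta\,\EE|\Sigma'||\bar G|^2\le\eps\|\bar G\|_2\le C\eps$ by Lemma \ref{lem:apriori}. The second covariance is at most $\|\bar G\|_2\|(1-\EE_{B_0})\Theta\|_2\le C\eps/\eta$ in modulus. Taking real parts,
\begin{equation}\label{eq:var}
\frac\eta n\Var\Theta=\EE[Uh]+O(\eps)+\frac\eta n\re\Cov(\cR,\Theta).
\end{equation}
By \eqref{eq:R2}, $\Var\cR\le Cn/\eta$. So \eqref{eq:var} and the Cauchy--Schwarz inequality give $\Var\Theta\le Cn/\eta$. Together with \eqref{eq:contour} and \ref{A4} this proves $\Var\cN_L(I)\le Cn|I|$.

Next we split the last covariance at the Hoeffding degree $k$. By \ref{A6}, the part of $\Theta$ of degree above $k$ has squared norm at most $n\eps^2/(k\eta^2)$. Hence
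\[
\frac\eta n|\Cov(\cR,\Theta)|\le C(k\eta)^{1/4}+C\eps(k\eta)^{-1/2}.
\]
The choice $k\eta=\eps^{4/3}$ leads to
\begin{equation}\label{eq:chi}
\chi_L(z)\,\EE p=\EE[Uh]+O(\eps^{1/3}).
\end{equation}

\emph{The entropy.} Substituting $\omega_0=a+bt$ gives
\[
\EE_0[p\log p]=-\int\rho(a+bt)\,\frac{\log b+\log(1+t^2)}{1+t^2}\,dt .
\]
Apply $\eta\,\partial_\eta$, first with a mollified $\rho$. The derivative of $\log b$ contributes $-Uh$. Put $r_u=|u-\Sigma|$ and $x_u=\eta|\Sigma'|/r_u$. The derivative of $\rho$ contributes at most
\[
\int x_u\,\bigl|\log(b/r_u^2)\bigr|\,|d\rho|(u).
\]
Since $x_u\le b/r_u\le1$, the integrand is at most $Cx_u^{1/3}(1+|\log r_u|)$. We also have $x_u\le\eta|\Sigma'G_0|\,(1+C/r_u)$. H\"older's inequality with the exponents $6$ and $6/5$, and Lemma \ref{lem:apriori}, bound the expectation by $C\eps^{1/3}$. Thus
\begin{equation}\label{eq:ent}
\eta\,\partial_\eta\EE[p\log p]=-\EE[Uh]+O(\eps^{1/3}).
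\end{equation}
Now \eqref{eq:local} follows from \eqref{eq:chi}, \eqref{eq:ent}, $|h|\le1$ and $\EE U=\EE p\ge c$.

\emph{The error.} We have $\eta|\Sigma'G_0|\le b|G_0|=p\,|\omega_0-\Sigma|$, and this is at most $1$. By Lemma \ref{lem:apriori} the variables $|\omega_0-\Sigma|$ are tight. This proves (a).

A bounded harmonic function $f$ on the upper half-plane satisfies $\int_I\int_0^{|I|}\eta|\nabla f|^2\,d\eta\,dE\le C|I|\,\|f\|_\infty^2$ for all intervals $I$ \cite[Section VI.3]{Garnett}. For $f=\arg G_0$ this gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
Let $\bar p$ be the value of $\EE p$ at $\eta=1/n$. By \eqref{eq:dos}, $|\EE p-\bar p|\le C\eta^{3/4}$ for $\eta\ge1/n$. At $\eta=1$ we have $|p\log p|\le1$. Integrating \eqref{eq:local} therefore gives
\begin{equation}\label{eq:int}
\EE[p\log p]\big|_{\eta=1/n}=\bar p\int_{1/n}^1\chi_L\frac{d\eta}\eta+O\Bigl(1+\int_{1/n}^1\eps_L^{1/3}\frac{d\eta}\eta\Bigr).
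\end{equation}
At $\eta=1/n$ we have $p=nQ$, where $Q=\sum_jq_j$ and $q_j=k_j|\psi_j(0)|^2$ with $k_j$ from \eqref{eq:Sbar}. The bound $q_j\le Q$ and the log-sum inequality give
\[
\sum_jq_j\log k_j\le Q\log Q-\sum_jq_j\log|\psi_j(0)|^2\le Q\log\sum_jk_j .
\]
Multiply by $n$, take expectations and use translation invariance. The left side becomes $\EE\sum_jk_j\log k_j$, which is at least $-C$ by \ref{A3}. The right side becomes at most $\EE(\sum_jk_j)^2\le\bar p^2+n^{-2}\Var\Tr G\le C$. Since $\EE\sum_jk_j=\bar p$, we obtain
\[
\EE[p\log p]\big|_{\eta=1/n}=\bar p\,\bigl(\log n-\bar S_L(E)\bigr)+O(1).
\]
Comparison with \eqref{eq:int} proves \eqref{eq:sum}. The last claim follows from (b) and H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BG}]
Take $J$ to be a neighbourhood of $E$, and let $\eta=n^{-\theta}$. Let $X_L(t)$ be the centred version of $(n/\eta)^{1/2}\bigl(\bar N_L(E+t\eta)-\bar N_L(E)\bigr)$. Then
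\[
(\eta/n)^{1/2}\bigl(\Tr G-\EE\Tr G\bigr)=\int_\RR\frac{X_L(t)}{(t-i)^2}\,dt .
\]
By Theorem \ref{thm:local} and \ref{A4}, $\|X_L(t)\|_2\le C|t|^{1/2}$ for all real $t$.

By \eqref{eq:dos}, $\EE p$ is H\"older continuous up to the real axis near $E$, uniformly in $L$. So the interval in (i) contains on average $n\eta\bigl((t'-t)\EE p/\pi+o(1)\bigr)$ eigenvalues. By (i) and polarization, the covariance of $(\pi/\EE p)^{1/2}X_L$ converges to $\chi$ times that of a two-sided Brownian motion. For Brownian motion the integral above has variance $\int|t-i|^{-2}dt=\pi$. Dominated convergence gives $\chi_L(E+in^{-\theta})\to\chi$.

By (ii) and (a), $\eps_L(E+in^{-\theta})\to0$. Divide \eqref{eq:sum} by $\log n$, substitute $\eta=n^{-\theta}$, and use bounded convergence in $\theta$. This gives $\bar S_L(E)/\log n\to1-\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DKW}]
Small $L$ are absorbed into $C$. We cover $[E_-,E_+]$ by the two edge intervals of \ref{A5}, with $\delta\le1$, and by finitely many intervals $|E-E_0|\le r_0$.

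\emph{The edges.} Let $Q$ be a cube of radius $r\le(L-3)/2$ about $x$. Use the same potential on $Q$ for the torus and for $\ZZ^d$, and put $\phi=1_QG_\infty\delta_x$. Then
\begin{equation}\label{eq:geo}
G\delta_x=\phi-Ge,\qquad e=(H_\omega-z)\phi-\delta_x .
\end{equation}
The vector $e$ is supported at the boundary of $Q$. Its entries are signed sums of at most $2d$ values $G_\infty(u,x)$ with $|u-x|\ge r$. On the edge intervals, \ref{A5} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:edge}
\EE|G(x,x')|^{1/4}\le Ce^{-c|x-x'|},\qquad\EE|G(0,0)-G_\infty(0,0)|^{1/4}\le Ce^{-cL}.
\end{equation}
On these intervals we define $\cR$ with $B_y=\{y\}$. Resampling $\omega_o$ changes $G(y,y)$ by a bounded multiple of a product of two Green functions from $y$ to $o$. The change is at most $2/\eta$, so by \eqref{eq:edge} its mean modulus is at most $C\eta^{-1}e^{-c|y-o|}$. Also $|\EE_yG(y,y)|\le C\log(2/\eta)$. Interpolating and summing over $y$, the change of $\cR$ has $L^4$ norm at most $C\log^{d+1}(2/\eta)$. By Burkholder's inequality, \eqref{eq:R4} holds on the edge intervals too.

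\emph{The fluctuations.} Let $I$ lie in one interval of the cover, with $|I|\ge1/n$. Put $X=\cN_L(I)-\EE\cN_L(I)$ and $R_I=\sum_y\EE_{B_y}1_I(H_\omega)(y,y)$. By \eqref{eq:contour} and \eqref{eq:R4}, $\|R_I-\EE R_I\|_4\le C(n|I|)^{1/2}\log(2/|I|)$. Using \ref{A4},
\begin{align*}
\EE X^4&=\sum_y\EE\bigl[1_I(H_\omega)(y,y)\,(1-\EE_{B_y})X^3\bigr]+\EE\bigl[(R_I-\EE R_I)X^3\bigr]\\
&\le C\,\EE\bigl[(n|I|+|X|)(1+X^2)\bigr]+\|R_I-\EE R_I\|_4\|X\|_4^3 .
\end{align*}
Hence $\|X\|_4\le C(n|I|)^{1/2}\log(2/|I|)$.

Divide each interval of the cover dyadically. At level $k$, the expected maximum of $|X|$ over the $2^k$ pieces is at most $C\sqrt n\,(k+1)2^{-k/4}$. This is summable. We stop at a mesh between $1/n$ and $2/n$. Between the grid points, monotonicity and \ref{A3} add at most a constant. The left endpoint is controlled by \ref{A4}. Thus $\EE\|\bar N_L-\EE\bar N_L\|_\infty\le Cn^{-1/2}$. Each $\omega_x$ changes this norm by at most $1/n$. McDiarmid's inequality \cite{McD} gives the first part of \eqref{eq:DKW}.

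\emph{The bias.} Let $F=\EE G(0,0)-\EE G_\infty(0,0)$. The Combes--Thomas estimate $|G_\infty(u,x)|\le C\eta^{-1}e^{-c\eta|u-x|}$ and \eqref{eq:geo} give $|F|\le L^{-2}$ at the height $\eta_1=C_1L^{-1}\log L$, for a large constant $C_1$.

For $\eta\le\eta_1$ and $|E-E_0|\le r_0$, we get $|F|\le C\eta_1^{3/4}$ from \eqref{eq:dos} and its limit as $L\to\infty$. On the edge intervals, \eqref{eq:edge} gives $|F|\le C\eta^{-3/4}e^{-cL}$. Now use \eqref{eq:contour} for $I=(E_-,E]$, with a path of height $\eta_1$. The result is $|\EE\bar N_L(E)-N(E)|\le C\eta_1^{7/4}\le CL^{-5/3}$.
\end{proof}

\section{Remarks on other settings}\label{s:ext}

Cayley graphs of amenable groups are among the settings discussed in \cite{KSSV}. The product structure of $\ZZ^d$ enters our proof through the traps of Lemma \ref{lem:trap}, and its local geometry through Lemma \ref{lem:UC}. Both would need substitutes on other graphs, and we make no claim there.

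Two problems are left open on $\ZZ^d$. The first is to treat single-site laws with atoms, for which Step 2 in the proof of Proposition \ref{prop:key} is in general not available. The second is to decide whether condition (ii) can be dropped from Theorem \ref{thm:BG}.

\end{document}
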